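# Direct Exponential Utility from Porteus Equations: Horizon-Free Policies and Matching Lower Bounds in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing the exponential utility of a discounted return leads to a Bellman recursion with a different value table at every time step. The formulation of Porteus (1975) needs a single table, and Thoppe et al. (2026) showed how to learn it from samples. However, its greedy policy can lose a constant fraction of the effective horizon $H=1/(1-\gamma)$. We show that a chain of $m$ Porteus-type equations solves the direct problem to within $O(H/\sqrt m)$, uniformly over finite MDPs, discount factors and risk parameters. The resulting policy runs $m$ stationary rules in a fixed order and moves between them by an explicit threshold test. The rate is optimal: for every fixed risk parameter and all large $H$, there are MDPs in which every policy with $m$ stationary phases loses $\Omega(H/\sqrt m)$. The switching times must depend on the trajectory. In the same regime, every Markov policy with $m$ distinct decision rules can be made to lose $\Omega(H)$, however large $m$ is. The chain can be learned by a model-free one-timescale update, for which we prove almost-sure convergence and a finite-time bound. As a further consequence, the normalized direct value has a vanishing-discount limit in every finite MDP.

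## 1 Introduction

Reinforcement learning (RL) usually ranks policies by their mean return, which says little about rare bad outcomes. Exponential utility is a classical remedy. It ranks a return $Z$ by $-\frac1\lambda\ln\mathbb E e^{-\lambda Z}$, where $\lambda>0$ measures risk aversion.

Discounting interacts badly with this criterion. After $t$ steps the remaining problem has risk parameter $\lambda\gamma^t$, so each time step has its own value table and its own decision rule (Jaquette, 1976; Chung and Sobel, 1987). Planning methods truncate this recursion and append a risk-neutral tail. With $H=1/(1-\gamma)$, they use on the order of $H\ln(\lambda H/\varepsilon)$ tables and rules to guarantee a loss of at most $\varepsilon H$ (Hau et al., 2022).

Porteus (1975) keeps the risk parameter fixed, which gives one table and one stationary policy. Thoppe et al. (2026) developed Q-learning algorithms for his equation and asked how it relates to the direct objective. They proved a one-sided bound, and asymptotic agreement in uniformly absorbing MDPs with nonnegative rewards. They also gave a three-state example in which the Porteus policy loses order $H$, and they left open model-free optimization of the direct objective beyond stationary policies.

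One approach thus has a size that grows with the horizon, and the other has an error that grows with it. We ask:

1. *Can a horizon-independent number of time-homogeneous Bellman equations solve the direct problem to a given relative accuracy?*
2. *How many stationary phases does a near-optimal policy need, and how must they be timed?*

Our **key contributions** are as follows.

- **A chain from the Porteus value to the direct value.** We define a triangular system of $m$ Porteus-type equations, which for $m=1$ is the Porteus equation. Its top level is within $2H/\sqrt m$ of the optimal direct value (Theorem 2). No mixing, absorption or small-risk assumption is needed.
- **A horizon-free policy.** The $m$ greedy rules of the chain, joined by a threshold test, lose at most $4H/\sqrt m$ against all policies (Theorem 4). Relative accuracy $\varepsilon$ therefore needs $O(\varepsilon^{-2})$ tables and phases, however long the horizon.
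- **A matching lower bound.** For every fixed $\lambda>0$ and large $H$, no policy with $m$ phases improves on the order $H/\sqrt m$ in the worst case. This holds even if both its rules and its switching times depend on the history (Theorem 5).
- **Failure of Markov policies.** Markov policies suffice for exact optimality, but they can need unboundedly more decision rules than history-dependent ones. With $m$ distinct rules, their worst-case relative loss stays above a universal constant until $m$ reaches order $\min\{H,\lambda H\}$, up to a logarithm (Theorem 6).
- **Model-free learning.** A one-timescale update learns the chain with $m$ stored values per state-action pair, under any sampling scheme that keeps visiting all pairs (Theorem 7).

**Related work.** Jaquette (1976) showed that an optimal policy can be taken ultimately stationary. Bäuerle et al. (2026) give a complete proof and study the stability of such policies. Hau et al. (2022) bound the loss of a risk-neutral tail. These works control the time at which a policy stops changing, whereas we control the number of changes. For the Porteus criterion, Naskar et al. (2026) obtain finite-time rates under Markovian sampling, and Mortensen and Talebi (2025) and Bahrami et al. (2026) study sample complexity. Work on low switching cost, such as Bai et al. (2019), counts policy changes between learning episodes, which is a different resource.

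As $\gamma\uparrow1$, fixed-point discounted approximations are known to converge in general finite MDPs (Cavazos-Cadena and Hernández-Hernández, 2011). For the direct criterion, the results we know assume communication or mixing (Cavazos-Cadena and Hernández-Hernández, 2018; Bäuerle et al., 2026), or concern uncontrolled chains (Blancas-Rivera et al., 2020).

Several of our tools come from other areas. Replacing a deterministic clock by memoryless stages is Erlang's method, used for optimal stopping by Carr (1998). The square-root error in the value parallels the resolvent estimate of Crandall and Liggett (1971). Our threshold test derandomizes this clock by a pessimistic estimator (Raghavan, 1988). It is close in spirit to extremal aiming (Krasovskii and Subbotin, 1988) and to the strategies of Mertens and Neyman (1981). Our use of o-minimality follows Bolte et al. (2015), and our convergence proof adapts the sandwich argument of Tsitsiklis (1994).

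## 2 Discounted exponential utility and the Porteus chain

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and $|r|\le1$. Other bounded rewards are covered by rescaling $r$ and $\lambda$. Action sets may depend on the state, and $SA$ denotes the number of state-action pairs. For $\lambda>0$ and a policy $\pi$, possibly randomized and history-dependent, define

$$
Z=\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad J_\pi(s)=-\frac1\lambda\ln\mathbb E^\pi_s e^{-\lambda Z},\qquad J^*(s)=\sup_\pi J_\pi(s).
$$

For $f:\mathcal S\to\mathbb R$, write

$$
\rho_{s,a}(f)=-\frac1\lambda\ln\sum_{s'}\mathcal P(s'|s,a)e^{-\lambda f(s')}.
$$

This map is monotone, with $\rho_{s,a}(0)=0$ and $\rho_{s,a}(f+c)=\rho_{s,a}(f)+c$ for constants $c$. It is therefore nonexpansive in the sup norm.

Let $U_t(s)=\sup_\pi\{-\frac1\lambda\ln\mathbb E_s^\pi e^{-\lambda\gamma^tZ}\}$, so that $U_0=J^*$ and $|U_t|\le H\gamma^t$. These functions satisfy the known recursion (Chung and Sobel, 1987; Bäuerle et al., 2026, Theorem 3.1)

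$$
U_t(s)=\max_a\{\gamma^t r(s,a)+\rho_{s,a}(U_{t+1})\}. \tag{1}
$$

We replace the weights $\gamma^t$ by finitely many levels. Fix an integer $1\le m\le H$. For $0\le j\le m$, set

$$
v_j=j/m,\qquad p_j=j(1-\gamma)\in[0,1].
$$

For a family $f=(f_0,\dots,f_m)$ of numbers or functions, let

$$
(Kf)_0=f_0,\qquad (Kf)_j=(1-p_j)f_j+p_jf_{j-1}\quad(j\ge1).
$$

The choice of $p_j$ gives $Kv=\gamma v$. The **Porteus chain** is the time-homogeneous system

$$
Q_0\equiv0,\qquad Q_j(s,a)=v_jr(s,a)+\rho_{s,a}\big((KV)_j\big),\qquad V_j(s)=\max_aQ_j(s,a). \tag{2}
$$

Level $j$ is a Porteus equation with discount factor $1-p_j$, reward $v_jr$, and a bonus $p_jV_{j-1}(s')$ supplied by the level below.

In the coordinates $x_j=e^{-\lambda Q_j}$, with $y_j(s)=\min_ax_j(s,a)$ and $y_0\equiv1$, the system reads

$$
x_j(s,a)=e^{-\lambda v_jr(s,a)}\sum_{s'}\mathcal P(s'|s,a)\,y_j(s')^{1-p_j}y_{j-1}(s')^{p_j}. \tag{3}
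$$

For $m=1$, the right side is exactly the power-law operator of Thoppe et al. (2026).

**Proposition 1 (Structural properties).** *System (2) has a unique solution. It satisfies $\|Q_j-Q_{j-1}\|_\infty\le H/m$ and $\|Q_j\|_\infty\le Hv_j$ for $1\le j\le m$.*

Our first theorem connects the chain to the direct objective.

**Theorem 2 (Uniform approximation).** *For every finite MDP with $|r|\le1$, every $\lambda>0$ and every $1\le m\le H$,*

$$
\|V_m-J^*\|_\infty\le\frac{2H}{\sqrt m}.
$$

Since the relative error does not depend on $\gamma$, limits pass from the finite system (2) to the infinite recursion (1).

**Corollary 3 (Vanishing discount).** *For every finite $(\mathcal S,\mathcal A,\mathcal P,r)$, every $\lambda>0$ and every state $s$, the limit $\lim_{\gamma\uparrow1}(1-\gamma)J^*(s)$ exists.*

### 2.1 Illustrative example: the chain as a Riemann sum

Take two states $s=\pm1$, one action, reward $r(s)=s$, and a uniformly random next state. Put $\psi(u)=\ln\cosh(\lambda u)/(\lambda u)$. Substitution in (2) gives

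$$
V_j(s)=v_js-\frac H\lambda\sum_{i=1}^j\frac{\ln\cosh(\lambda\gamma v_i)}{i},
$$

while $J^*(s)=s-\frac1\lambda\sum_{t\ge1}\ln\cosh(\lambda\gamma^t)$. Hence, as $\gamma\uparrow1$,

$$
(1-\gamma)V_m\to-\frac1m\sum_{i=1}^m\psi(i/m),\qquad(1-\gamma)J^*\to-\int_0^1\psi(u)\,du.
$$

The Porteus equation evaluates the integrand only at $u=1$. For small $\lambda$, this roughly doubles the risk premium. The chain evaluates it at $m$ points.

## 3 A model-free algorithm for the direct objective

The algorithm has two parts: an update that estimates the tables, and a policy that acts on them.

### 3.1 One-timescale update for estimating the chain

At iteration $n$, a pair $(s_n,a_n)$ is chosen in any way based on the past, and $s_n'\sim\mathcal P(\cdot|s_n,a_n)$ is observed. This covers both a generative model and a single trajectory under a changing behavior policy.

The expectation in (3) is outermost, so one transition gives an unbiased target for every level. Start from $\hat x\equiv1$. If $(s,a,s')$ is observed at the $i$-th visit to $(s,a)$, update all levels $1\le j\le m$ simultaneously by

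$$
\hat x_j(s,a)\leftarrow(1-\alpha_i)\hat x_j(s,a)+\alpha_i\,e^{-\lambda v_jr(s,a)}\,\hat y_j(s')^{1-p_j}\hat y_{j-1}(s')^{p_j}. \tag{4}
$$

Here $\alpha_i\in(0,1]$, $\hat y_j(s)=\min_a\hat x_j(s,a)$ and $\hat y_0\equiv1$. The estimates are $\hat Q_j=-\frac1\lambda\ln\hat x_j$, with $\hat Q_0\equiv0$.

### 3.2 Threshold policy

Given tables $\hat Q$, let $\hat V_j=\max_a\hat Q_j$. Let $\sigma_j$ be a deterministic rule greedy for $\hat Q_j$, and take $\sigma_0=\sigma_1$.

The policy keeps a level $j_t$, starting from $j_0=m$. At time $t\ge1$, let $j=j_{t-1}$. It sets $j_t=j-1$ if $j\ge1$ and

$$
\frac mH\big(\hat V_j(s_t)-\hat V_{j-1}(s_t)\big)\le\frac{j+\frac12-m\gamma^t}{\sqrt{m\gamma^t}}, \tag{5}
$$

and sets $j_t=j$ otherwise. It then plays $a_t=\sigma_{j_t}(s_t)$. Call this policy $\hat\pi$.

The left side of (5) is the normalized value of keeping the current level. The right side measures how far that level lags behind the true weight $m\gamma^t$. The policy therefore prefers to give up a level at states where doing so is cheap.

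## 4 Performance Guarantees and Matching Lower Bounds

A *decision rule* maps states to distributions over actions. We compare two ways of limiting their number.

- The class $\Pi_m$ of **$m$-phase policies**. Such a policy holds a decision rule at each time $t$ and draws $a_t$ from it at $s_t$. The rule may depend on the history $(s_0,a_0,\dots,s_t)$, but it changes at most $m-1$ times along every history.
- The class $\Pi_m^{\mathrm M}$ of **Markov policies with $m$ rules**. These are fixed sequences of decision rules with at most $m$ distinct members. Rules may be reused in any order, any number of times.

Mixing such policies with a private random seed cannot improve the best value, because $\mathbb Ee^{-\lambda Z}$ is then an average over seeds. Define the worst-case relative loss

$$
\Delta_m(\gamma,\lambda)=\sup_{\mathcal M,s}\ \frac1H\Big(J^*(s)-\sup_{\pi\in\Pi_m}J_\pi(s)\Big),
$$

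where $\mathcal M$ ranges over finite MDPs with discount factor $\gamma$ and $|r|\le1$. Define $\Delta_m^{\mathrm M}$ in the same way using $\Pi_m^{\mathrm M}$. We have not optimized the numerical constants below.

### 4.1 Policies with $m$ phases

**Theorem 4 (Loss of the threshold policy).** *Let $1\le m\le H$ and $\max_j\|\hat Q_j-Q_j\|_\infty\le\eta$. Then $\hat\pi\in\Pi_m$ and, for every $s$,*

$$
J^*(s)-J_{\hat\pi}(s)\le\frac{4H}{\sqrt m}+4\eta\lceil H\ln m\rceil.
$$

No other choice of rules or switching times gives a better order.

**Theorem 5 (Optimal rate).** *If $H\ge28m$ and $\lambda H\ge20000\,m^{3/2}$, then*

$$
\frac1{1792\sqrt m}\le\Delta_m(\gamma,\lambda)\le\frac4{\sqrt m}.
$$

For fixed $\lambda>0$ and $m$, the hypotheses hold for all $\gamma$ close enough to one. At long horizons, $\Theta(\varepsilon^{-2})$ phases are therefore necessary and sufficient for relative loss $\varepsilon$.

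### 4.2 Markov policies with $m$ rules

The optimal policy depends only on the state and the time. It is natural to expect that the switching times could also be fixed in advance. This is false.

**Theorem 6 (Failure of fixed schedules).**

1. *If $H\ge12m$ and $\lambda H\ge1200\,m\ln(24m)$, then $\Delta_m^{\mathrm M}(\gamma,\lambda)\ge1/192$.*
2. *For all $1\le m\le H$, we have $\Delta_m^{\mathrm M}(\gamma,\lambda)\le4/\sqrt m+8\lambda H/m$.*

Theorems 5 and 6 together show that, for every $\lambda>0$,

$$
\lim_{m\to\infty}\limsup_{\gamma\uparrow1}\Delta_m(\gamma,\lambda)=0,\qquad\inf_m\liminf_{\gamma\uparrow1}\Delta_m^{\mathrm M}(\gamma,\lambda)\ge\frac1{192}.
$$

Part 2 shows that the condition on $\lambda H$ in part 1 is sharp up to the logarithm. Both lower bounds use at most two actions per state.

### 4.3 Convergence of the update

Let $P_{\min}$ be the smallest positive transition probability. Put $\kappa=\min\{1/P_{\min},e^{2\lambda H}\}$ and $\ell=1+\ln m$.

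**Theorem 7 (Almost-sure and finite-time convergence).**

1. *Suppose every pair is visited infinitely often, $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$. Then $\hat Q\to Q$ almost surely.*
2. *Fix $\eta,\delta\in(0,1)$ and a number of iterations $n$. Set*

$$
\xi=\min\Big\{\frac16,\frac{\lambda\eta}{12H\ell}\Big\},\qquad\alpha_i\equiv\alpha=\frac{\xi^2}{3\kappa\ln(2mSAn/\delta)}.
$$

*With probability at least $1-\delta$, the following holds. If the $n$ iterations can be cut into $\lceil H\ln(4H/\eta)\rceil$ consecutive blocks, each visiting every pair at least $(2\lambda H+\ln(1/\xi))/\alpha$ times, then the final tables satisfy $\max_j\|\hat Q_j-Q_j\|_\infty\le\eta$.*

**Remark.** For $\varepsilon\in(0,1)$, take $m=\lceil64/\varepsilon^2\rceil$ and $\eta=\varepsilon/(8\ell)$, and suppose $m\le H$. Theorems 4 and 7 then give a model-free algorithm whose loss under the direct objective is at most $\varepsilon H$. It stores $O(SA/\varepsilon^2)$ numbers. Under round-robin sampling it uses

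$$
\tilde O\Big(\kappa H(1+\lambda H)\max\{1,H^2/(\lambda\varepsilon)^2\}\Big)
$$

samples per pair. Any known upper bound on $\kappa$ can be used in its place. We do not claim that this sample bound is optimal.

## 5 Outline of the Proofs

### 5.1 Approximation and the threshold policy

The operator $K$ is the transition matrix of a random clock that drops from $j$ to $j-1$ with probability $p_j$. Started at $m$, its weight $v_{j_t}$ has mean $\gamma^t$ and standard deviation at most $\sqrt{\gamma^t/m}$. The mismatch between the two weights therefore sums to $O(H/\sqrt m)$. An explicit potential $\Phi_t(j)$ bounds the remaining mismatch, and backward induction gives $\|V_j-U_t\|_\infty\le\Phi_t(j)$.

Running this random clock does not give Theorem 4. Exponential utility penalizes the randomness of the clock itself, which produces the extra term in Theorem 6(2). Test (5) removes this randomness. It picks whichever of the two possible next levels has the larger value of $\hat V_j(s_t)-\Phi_t(j)$. A maximum is at least an average, so the required inequality holds at every next state. It then survives the application of $\rho_{s,a}$, whatever the value of $\lambda$.

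### 5.2 Lower bounds

When $\lambda$ is large, one bad trajectory bounds $J_\pi$ from above. The environment acts like an adversary who pays a toll $c$ to use a transition of probability about $e^{-\lambda c}$. Tolls are undiscounted while rewards are discounted, so they can penalize both early and late arrival at a state.

For Theorem 5, the environment inserts a delay in each round, and the agent must offset it to stay on time. The delay is not recorded in the decision state. The adversary can therefore force a timing error in every round in which the rule does not change. The resulting loss is controlled by the sum of the squared errors, so errors of opposite signs cannot cancel.

For Theorem 6(1), the state lists two candidates for the current time and the agent must choose one. We track the set of times that the agent can be led to choose. Either this set contains a badly wrong time, or many of the rules are pairwise distinct.

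### 5.3 One-timescale analysis

By monotonicity, each coordinate of (4) lies between multiples of a running average of i.i.d. mean-one variables. After each block of visits, the vector of logarithmic errors is replaced by its image under $K$, plus a small noise term. The identity $Kv=\gamma v$ then gives geometric decay.

## 6 Conclusions

The Porteus equation is the first member of a family of time-homogeneous systems that approximates direct exponential utility uniformly in the horizon. The family yields a model-free algorithm and a policy with $O(\varepsilon^{-2})$ stationary phases. This number is optimal at long horizons, and it is attainable only if the switching times react to the trajectory.

The saving over backward recursion applies when $\varepsilon\gg H^{-1/2}$. Our lower bounds need $\lambda H$ to be large relative to $m$. The optimal rate in $m$ when $\lambda H$ stays bounded remains open, as does the exact constant in Theorem 5.

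## References

- A. Bahrami, O. Mortensen and M. S. Talebi (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.
- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang (2019). Provably efficient Q-learning with low switching cost. arXiv:1905.12849.
- N. Bäuerle, M. Pitera and Ł. Stettner (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.
- R. Blancas-Rivera, R. Cavazos-Cadena and H. Cruz-Suárez (2020). Discounted approximations in risk-sensitive average Markov cost chains with finite state space. *Math. Methods Oper. Res.* 91.
- J. Bolte, S. Gaubert and G. Vigeral (2015). Definable zero-sum stochastic games. *Math. Oper. Res.* 40.
- P. Carr (1998). Randomization and the American put. *Rev. Financ. Stud.* 11.
- R. Cavazos-Cadena and D. Hernández-Hernández (2011). Discounted approximations for risk-sensitive average criteria in Markov decision chains with finite state space. *Math. Oper. Res.* 36.
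- R. Cavazos-Cadena and D. Hernández-Hernández (2018). Vanishing discount approximations in controlled Markov chains with risk-sensitive average criterion. *Adv. Appl. Probab.* 50.
- K.-J. Chung and M. J. Sobel (1987). Discounted MDP's: distribution functions and exponential utility maximization. *SIAM J. Control Optim.* 25.
- M. G. Crandall and T. M. Liggett (1971). Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* 93.
- J. L. Hau, M. Petrik, M. Ghavamzadeh and R. Russel (2022). RASR: risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067.
- S. C. Jaquette (1976). A utility criterion for Markov decision processes. *Management Sci.* 23.
- N. N. Krasovskii and A. I. Subbotin (1988). *Game-Theoretical Control Problems*. Springer.
- J.-F. Mertens and A. Neyman (1981). Stochastic games. *Int. J. Game Theory* 10.
- O. Mortensen and M. S. Talebi (2025). Recursive entropic risk optimization in discounted MDPs: sample complexity bounds with a generative model. arXiv:2506.00286.
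- A. Naskar, Vivek T A, A. Kumar, G. Thoppe and Prashanth L. A. (2026). Finite-time analysis of discounted exponential-utility reinforcement learning. arXiv:2608.01917.
- E. L. Porteus (1975). On the optimality of structured policies in countable stage decision processes. *Management Sci.* 22.
- P. Raghavan (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* 37.
- G. Shafer and V. Vovk (2001). *Probability and Finance: It's Only a Game!* Wiley.
- G. Thoppe, Prashanth L. A., A. Naskar and S. P. Bhat (2026). Reinforcement learning for exponential utility: algorithms and convergence in discounted MDPs. arXiv:2605.08053.
- J. N. Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
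- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

## Appendix A. Analysis of the Porteus Chain

### A.1 Proof of Proposition 1

Consider families with $Q_0=0$, under the norm $\max_{j\ge1}\|Q_j\|_\infty/v_j$. The maps $\rho_{s,a}$ and $\max_a$ are nonexpansive, and $Kv=\gamma v$. Hence the right side of (2) is a $\gamma$-contraction, and it has a unique fixed point.

For $j\ge1$,

$$
(Kf)_j-(Kf)_{j-1}=(1-p_j)(f_j-f_{j-1})+p_{j-1}(f_{j-1}-f_{j-2}), \tag{6}
$$

where the last term is absent if $j=1$. The two coefficients are nonnegative and sum to $\gamma$. Since $1/m+\gamma H/m=H/m$, the contraction preserves the nonempty closed set on which $\|Q_j-Q_{j-1}\|_\infty\le H/m$ for all $j$. The fixed point lies in this set. Summing the increments gives $\|Q_j\|_\infty\le Hv_j$. ∎

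### A.2 The potential

Let $T=\lceil H\ln m\rceil$. For $t\ge0$ and $0\le j\le m$, define

$$
\Phi_t(j)=\frac H{\sqrt{m\gamma^t}}\Big[\frac m2(v_j-\gamma^t)^2+v_j+\gamma^t\Big].
$$

**Lemma 8.** *The following statements hold.*

1. *$\Phi_0(m)=2H/\sqrt m$.*
2. *$\Phi_T(j)\ge H(v_j+\gamma^T)$.*
3. *$|v_j-\gamma^t|+(K\Phi_{t+1})_j\le\Phi_t(j)$.*
4. *For $j\ge1$, the right side of (5) equals $\frac mH(\Phi_t(j)-\Phi_t(j-1))$.*

*Proof.* Statements 1 and 4 follow by substitution. Statement 2 holds because $m\gamma^T\le me^{-T/H}\le1$.

For statement 3, write $v=v_j$, $u=\gamma^t$ and $q=\sqrt\gamma$. Let $v'=v-I/m$, where $I$ is Bernoulli with mean $p_j$. Then $\mathbb Ev'=\gamma v$. We have $1-p_j\le\gamma$ for $j\ge1$, and $p_0=0$. In both cases,

$$
\operatorname{Var}(v')=\frac{p_j(1-p_j)}{m^2}\le\frac{\gamma(1-\gamma)v}m.
$$

Thus $m\,\mathbb E(v'-\gamma u)^2\le\gamma^2m(v-u)^2+\gamma(1-\gamma)v$, and

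$$
\Phi_t(j)-(K\Phi_{t+1})_j\ge\frac H{\sqrt{mu}}\Big[(1-q^3)\frac m2(v-u)^2+\Big(1-q-\frac{q(1-\gamma)}2\Big)v+(1-q)u\Big].
$$

Now $1-q^3\ge1-\gamma$ and $1-q\ge(1-\gamma)/2$. The coefficient of $v$ is therefore nonnegative, and the right side is at least

$$
\frac{m(v-u)^2+u}{2\sqrt{mu}}\ge|v-u|.
$$

This proves statement 3. ∎

### A.3 Proof of Theorem 2

We show by backward induction on $t\le T$ that $\|V_j-U_t\|_\infty\le\Phi_t(j)$ for all $j$.

At $t=T$, this follows from $|V_j|\le Hv_j$, $|U_T|\le H\gamma^T$ and Lemma 8(2). If it holds at $t+1$, then averaging over the two levels gives

$$
\|(KV)_j-U_{t+1}\|_\infty\le(K\Phi_{t+1})_j.
$$

The equation for $Q_j$ in (2) also holds at $j=0$. Comparing it with (1) and using Lemma 8(3), we get

$$
\|V_j-U_t\|_\infty\le|v_j-\gamma^t|+(K\Phi_{t+1})_j\le\Phi_t(j).
$$

Take $t=0$ and $j=m$. ∎

### A.4 Proof of Corollary 3

We use two standard facts. The ordered real field with the exponential function is o-minimal (Wilkie, 1996). A real function on an interval that is definable in an o-minimal structure is piecewise monotone, with finitely many pieces (van den Dries, 1998, Chapter 3).

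Fix $m$. For $\gamma\in(1-1/m,1)$, the family $Q$ is the unique solution of finitely many equations built from field operations, $\max$, $\exp$ and $\ln$. So $\gamma\mapsto(1-\gamma)V_m(s)$ is definable. It is bounded by Proposition 1, and hence has a limit as $\gamma\uparrow1$. Theorem 2 now gives

$$
\limsup_{\gamma\uparrow1}(1-\gamma)J^*(s)-\liminf_{\gamma\uparrow1}(1-\gamma)J^*(s)\le\frac4{\sqrt m}.
$$

Let $m\to\infty$. ∎

### A.5 Proof of Theorem 4

The level never increases and $\sigma_0=\sigma_1$, so $\hat\pi\in\Pi_m$. Under $\hat\pi$, the pair $(s_t,j_t)$ is a time-inhomogeneous Markov chain. For this chain started from $(s,j)$ at time $t$, let

$$
W_t(s,j)=-\frac1\lambda\ln\mathbb E\exp\Big(-\lambda\sum_{k\ge t}\gamma^kr(s_k,a_k)\Big). \tag{7}
$$

We claim that, for all $t\le T$, $s$ and $j$,

$$
W_t(s,j)\ge V_j(s)-\Phi_t(j)-4\eta(T-t). \tag{8}
$$

At $t=T$, Proposition 1 and Lemma 8(2) give $W_T(s,j)\ge-H\gamma^T\ge V_j(s)-\Phi_T(j)$.

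Suppose (8) holds at $t+1$. Let $a=\sigma_j(s)$, and let $j'(s')$ be the level chosen at time $t+1$ in state $s'$. By Lemma 8(4), $j'(s')$ maximizes $\hat V_i(s')-\Phi_{t+1}(i)$ over $i\in\{j,\max(j-1,0)\}$. Hence, for every $s'$,

$$
V_{j'(s')}(s')-\Phi_{t+1}(j'(s'))\ge(KV)_j(s')-(K\Phi_{t+1})_j-2\eta.
$$

Condition on the next state, and use the monotonicity and translation property of $\rho_{s,a}$. This yields

$$
\begin{aligned}
W_t(s,j)&=\gamma^tr(s,a)+\rho_{s,a}\big(W_{t+1}(\cdot,j'(\cdot))\big)\\
&\ge Q_j(s,a)-|v_j-\gamma^t|-(K\Phi_{t+1})_j-2\eta-4\eta(T-t-1).
\end{aligned}
$$

Since $a$ is greedy for $\hat Q_j$, we have $Q_j(s,a)\ge V_j(s)-2\eta$. Lemma 8(3) now gives (8) at time $t$.

Finally, $J_{\hat\pi}(s)=W_0(s,m)\ge V_m(s)-2H/\sqrt m-4\eta T$. Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 6(2)

The relative loss never exceeds $2$, so we may assume $m\ge4\lambda H$. Put $h=2H/m$, so that $\lambda h\le1/2$.

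Let $(j_t)$ be an autonomous Markov chain with transition matrix $K$ and $j_0=m$. Play $a_t=\sigma_{j_t}(s_t)$, using the exact tables. Define $W_t$ by (7), where the expectation now includes this clock.

Let $\varphi_t(j)=|v_j-\gamma^t|$ and $e_t=\sum_{i\ge0}K^i\varphi_{t+i}$. These functions satisfy

$$
e_t=\varphi_t+Ke_{t+1},\qquad e_0(m)\le\frac{2H}{\sqrt m},\qquad|e_t(j)-e_t(j-1)|\le\frac Hm,\qquad e_t(j)\ge H(v_j-\gamma^t).
$$

The second relation follows by iterating Lemma 8(3), the third from (6), and the fourth from $Kv=\gamma v$.

Fix $n$. We claim that, for $t\le n$,

$$
W_t(s,j)\ge V_j(s)-e_t(j)-\lambda h^2j-2H\gamma^n. \tag{9}
$$

At $t=n$, the right side is at most $-H\gamma^n$, so (9) holds.

For the induction step, fix $j\ge1$ and a next state $s'$. Put $f_i=V_{j-i}(s')-e_{t+1}(j-i)$ for $i\in\{0,1\}$, and $\theta=\lambda(f_0-f_1)$. Then $|\theta|\le\lambda h\le1/2$, so $e^{\theta-\lambda^2h^2}\le e^{\theta-\theta^2}\le1+\theta$. For $I$ Bernoulli with mean $p_j$,

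$$
\mathbb Ee^{-\lambda(f_I+\lambda h^2I)}\le e^{-\lambda f_0}(1+p_j\theta)\le e^{-\lambda\mathbb Ef_I}.
$$

Together with (9) at $t+1$, this gives

$$
-\frac1\lambda\ln\mathbb Ee^{-\lambda W_{t+1}(s',j-I)}\ge(KV)_j(s')-(Ke_{t+1})_j-\lambda h^2j-2H\gamma^n.
$$

For $j=0$ the same inequality is immediate, since $I=0$. Apply $\rho_{s,a}$ with $a=\sigma_j(s)$, and add $\gamma^tr(s,a)\ge v_jr(s,a)-\varphi_t(j)$. The result is (9) at time $t$.

Letting $n\to\infty$ and using Theorem 2, we obtain

$$
W_0(s,m)\ge J^*(s)-\frac{4H}{\sqrt m}-\frac{4\lambda H^2}m.
$$

Some realization of the clock has a conditional value of $\mathbb Ee^{-\lambda Z}$ no larger than the average. That realization defines a policy in $\Pi_m^{\mathrm M}$ with value at least $W_0(s,m)$. ∎

## Appendix B. Lower Bounds

### B.1 Reduction to a horizon of order $m$

**Lemma 9.** *Let $H\ge H_0>1$. There are $\gamma'$ and $\lambda'$ such that $H'=1/(1-\gamma')$ lies in $[H_0,2H_0)$, $\lambda'H'=\lambda H$, and*

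$$
\Delta_m(\gamma,\lambda)\ge\Delta_m(\gamma',\lambda'),\qquad\Delta^{\mathrm M}_m(\gamma,\lambda)\ge\Delta^{\mathrm M}_m(\gamma',\lambda').
$$

*Proof.* Let $L$ be the largest positive integer with $1/(1-\gamma^L)\ge H_0$. Set $\gamma'=\gamma^L$ and $\lambda'=\lambda H/H'$. Since $1-\gamma^{L+1}\le2(1-\gamma^L)$, we have $H'<2H_0$.

Take an MDP with discount factor $\gamma'$. After each pair $(s,a)$, insert $L-1$ new single-action states, each with reward $r(s,a)$, and only then make the original transition. Use discount factor $\gamma$ in the new MDP.

Histories and policies of the two MDPs correspond, and returns are multiplied by $H/H'$. Hence $J_\pi/H$ in the new MDP at risk $\lambda$ equals $J_\pi/H'$ in the old one at risk $\lambda'$. Restricting a policy to the original states and to times divisible by $L$ increases neither its number of rule changes nor its number of distinct rules. ∎

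In the two constructions below, each state has at most two actions. For every decision rule and state, fix an action that the rule plays with probability at least $1/2$. We call it the *preferred* action.

### B.2 Proof of Theorem 5

The upper bound is Theorem 4 with $\eta=0$. For the lower bound, Lemma 9 lets us assume $28m\le H<56m$, and hence $\lambda\ge352\sqrt m$. Put

$$
N=2m,\qquad D=\lceil\sqrt m\rceil,\qquad\tau_i=1+2i.
$$

For $t\le3N+1$, we have $\gamma^t\ge1-t/H\ge3/4$. For $0\le i\le N$ and integers $|k|\le\min(i,D)$, define

$$
g(i,k)=H(\gamma^{\tau_i+k}-\gamma^{\tau_i}),\qquad c(i,k)=1+g(i,k)/D.
$$

Up to sign, $g(i,k)$ is a sum of $|k|$ powers $\gamma^t$ with $0\le t\le3N+1$. Therefore

$$
\tfrac34|k|\le|g(i,k)|\le|k|,\qquad0\le c(i,k)\le2. \tag{10}
$$

**Construction of the MDP.** There is a start state with reward $1$, an absorbing state $\top$ with reward $1$, and an absorbing state $\bot$ with reward $-1$. For each round $0\le i<N$ and each $|k|\le\min(i,D)$, there are three more states, all with reward $1-c(i,k)$:

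- $\mathrm{delay}(i,k)$, which leads to $\mathrm{choice}(i,k)$;
- $\mathrm{choice}(i,k)$, where action $1$ leads to $\mathrm{extra}(i,k)$ and action $0$ draws the next state from a lottery $\Lambda(i+1,k)$;
- $\mathrm{extra}(i,k)$, which draws the next state from $\Lambda(i+1,k)$.

The start state draws from $\Lambda(0,0)$. The lottery $\Lambda(i,k)$ has the following tolled outcomes:

- $\bot$, with toll $2H\gamma^{\tau_i}$;
- if $i<N$, each existing state $\mathrm{delay}(i,k')$ or $\mathrm{choice}(i,k')$ with $|k'-k|\le1$, with toll $c(i,k')H(\gamma^{\tau_i}-\gamma^{\tau_{i+1}})$.

An outcome with toll $w$ has probability $e^{-\lambda w}/14$. There are at most seven such outcomes. The remaining mass, at least $1/2$, goes to $\top$, whose toll we define as zero.

Let $C=H-Z=\sum_t\gamma^t(1-r(s_t,a_t))$ be the total cost, so that $J_\pi=H-\frac1\lambda\ln\mathbb E^\pi e^{\lambda C}$ at the start state. Let $t_i$ be the time at which the outcome of lottery $i$ is occupied. Let $\zeta_i=1$ if that outcome is a delay state and $\zeta_i=0$ if it is a choice state, and let $a_i$ denote the action chosen in round $i$. The lateness $d_i=t_i-\tau_i$ satisfies

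$$
d_0=0,\qquad d_{i+1}=d_i+\zeta_i+a_i-1.
$$

**Step 1: A punctual policy.** Play $a_i=1-\zeta_i$. Then $t_i=\tau_i$ throughout, so the cost incurred in each lottery outcome equals its toll.

Let $M_i$ be the largest, over $k$, expected value of $\exp(\lambda\cdot\text{remaining cost})$ when $\Lambda(i,k)$ is drawn. Then $M_N\le15/14$ and $M_i\le15/14+(6/14)M_{i+1}$. Hence $M_0\le2$, and

$$
J^*\ge H-(\ln2)/\lambda. \tag{11}
$$

**Step 2: A bad trajectory.** Fix $\pi\in\Pi_m$. We build one trajectory, lottery by lottery. Write $g_i=g(i,d_i)$.

- If $i=N$ or $|d_i|=D$, set $n=i$ and stop. Choose the outcome $\bot$ if $g_n>0$, and $\top$ otherwise.
- Otherwise, choose $k'=d_i$. Let $\zeta_i$ be the preferred action at $\mathrm{choice}(i,d_i)$ of the rule held at time $t_i-1$. At the choice state, let $a_i$ be the preferred action of the rule held then.

These outcomes are available because $d_0=0$ and $d_i$ changes by at most one per round. The trajectory has probability at least $28^{-(N+1)}\exp(-\lambda\cdot\text{total toll})$. Let $\Gamma$ be its total cost minus its total toll. Then

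$$
\mathbb E^\pi e^{\lambda C}\ge28^{-(N+1)}e^{\lambda\Gamma}. \tag{12}
$$

If the rule does not change at any time in $[t_i,t_{i+1})$, then $a_i=\zeta_i$, and so $|d_{i+1}-d_i|=1$. These time intervals are disjoint. Thus $|d_{i+1}-d_i|=1$ in all but at most $m-1$ rounds.

**Step 3: Bounding $\Gamma$.** Round $i$ costs $c(i,d_i)H(\gamma^{t_i}-\gamma^{t_{i+1}})$. Its cost minus its toll is therefore $(1+g_i/D)(g_i-g_{i+1})$. The final outcome contributes $2\max(g_n,0)$.

We use the identity $2g_i(g_i-g_{i+1})=(g_{i+1}-g_i)^2+g_i^2-g_{i+1}^2$, the discrete Itô formula familiar from game-theoretic probability (Shafer and Vovk, 2001). Since $g_0=0$ and $|g_n|\le D$, it gives

$$
\Gamma=|g_n|-\frac{g_n^2}{2D}+\frac1{2D}\sum_{i<n}(g_{i+1}-g_i)^2\ge\frac{|g_n|}2+\frac1{2D}\sum_{i<n}(g_{i+1}-g_i)^2.
$$

If $|d_n|=D$, then (10) gives $\Gamma\ge3D/8\ge\sqrt m/16$.

Otherwise $n=2m$, and at least $m$ rounds have $|d_{i+1}-d_i|=1$. In each of these, $t_{i+1}\in\{t_i+1,t_i+3\}$, so

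$$
|g_{i+1}-\gamma^2g_i|=H|\gamma^{t_{i+1}}-\gamma^{t_i+2}|\ge\tfrac34.
$$

Also $(1-\gamma^2)|g_i|\le2D/H\le1/4$. Hence $|g_{i+1}-g_i|\ge1/2$ in these rounds, and $\Gamma\ge m/(8D)\ge\sqrt m/16$.

Combining this with (11) and (12), we get

$$
J^*-J_\pi\ge\frac{\sqrt m}{16}-\frac{\ln2+(2m+1)\ln28}\lambda\ge\frac{\sqrt m}{16}-\frac{11m}\lambda\ge\frac{\sqrt m}{32}.
$$

Dividing by $H<56m$ proves the theorem. ∎

### B.3 Proof of Theorem 6(1)

By Lemma 9 we may assume $12m\le H<24m$, and hence $\lambda\ge48\ln(24m)$. Put $N=5m$. Then $\gamma^{N+1}\ge1-(N+1)/H\ge1/2$.

**Construction of the MDP.** There are three absorbing states, with rewards $1$, $\frac12$ and $-\frac12$. The other states are the subsets of $\{0,\dots,N\}$ with one or two elements, and the start state is $\{0\}$. At such a state the agent picks one element $x$ and receives reward $0$.

It then moves to the absorbing state with reward $\pm\frac12$ with probability

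$$
\tfrac14\exp\big(-\tfrac{\lambda H}2(1\mp\gamma^{x+1})\big).
$$

The remaining mass is at least $1/2$. If $x<N$, it is split equally among the $N+1$ states $\{x+1,z\}$, $0\le z\le N$. If $x=N$, it goes to the absorbing state with reward $1$.

Suppose $x$ is picked at time $t$ and the process is then absorbed with reward $\pm\frac12$. The return is $Z=\pm H\gamma^{t+1}/2$. The probability of this last transition, multiplied by $e^{-\lambda Z}$, equals

$$
\tfrac14e^{-\lambda H/2}\exp\big(\pm\tfrac{\lambda H}2(\gamma^{x+1}-\gamma^{t+1})\big). \tag{13}
$$

**Step 1: Picking the true time.** The agent can pick $x=t$ at every time $t\le N$ before absorption. By (13), this policy has

$$
\mathbb Ee^{-\lambda Z}\le\frac{N+1}2e^{-\lambda H/2}+e^{-\lambda H\gamma^{N+1}}\le\frac{N+3}2e^{-\lambda H/2}. \tag{14}
$$

**Step 2: Few rules force a wrong time.** Fix $\pi\in\Pi_m^{\mathrm M}$. Let $\mu_t$ map each nonabsorbing state to its preferred element under the rule used at time $t$. Define $R_0=\{0\}$ and

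$$
R_t=\{\mu_t(\{x+1,z\}):x\in R_{t-1},\ x<N,\ 0\le z\le N\}.
$$

We claim that $|x-t|\ge m$ for some $t\le4m$ and some $x\in R_t$.

Suppose not. Then all elements of these sets are below $N$. Taking $z=x+1$ shows that $R_t\supseteq R_{t-1}+1$, so $|R_t|$ is nondecreasing. Call $t\in\{1,\dots,4m\}$ *calm* if $R_t=R_{t-1}+1$. Since $|R_{4m}|\le2m-1$, at most $2m-2$ times are not calm. At a calm time, the definition of $R_t$ gives

$$
\mu_t(\{x,z\})=x\quad\text{for all }x\in R_t,\ z\notin R_t. \tag{15}
$$

The sequence $\min R_t$ starts at $0$, rises by at most one per step, and is at least $3m+1$ at time $4m$. Consider the first times at which it equals $1,2,\dots,3m+1$. At least $m+3$ of these times are calm.

Let $t<t'$ be two of the calm ones. Then $x=\min R_t$ lies in $R_t\setminus R_{t'}$. Because $|R_{t'}|\ge|R_t|$, there is also some $z\in R_{t'}\setminus R_t$. By (15), $\mu_t(\{x,z\})=x$ and $\mu_{t'}(\{x,z\})=z$. So $\pi$ uses at least $m+3$ distinct rules, which is a contradiction.

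**Step 3: The resulting loss.** Take $t$ and $x$ as in the claim. By the definition of $R_t$, the policy picks $x$ at time $t$ with probability at least

$$
2^{-(t+1)}(2N+2)^{-t}\ge(4N+4)^{-N}.
$$

Moreover, $H|\gamma^{x+1}-\gamma^{t+1}|\ge|x-t|\gamma^N\ge m/2$. Choosing the appropriate sign in (13) gives

$$
\mathbb E^\pi e^{-\lambda Z}\ge\tfrac14(4N+4)^{-N}e^{-\lambda H/2+\lambda m/4}.
$$

Compare this with (14), using $2(N+3)\le4N+4\le24m$ and $N+1\le6m$. We obtain

$$
J^*-J_\pi\ge\frac m4-\frac{6m\ln(24m)}\lambda\ge\frac m8\ge\frac H{192}.
$$

This proves part 1 of the theorem. ∎

## Appendix C. Analysis of the One-Timescale Update

### C.1 A pathwise bound

Let $x$ be the solution of (3), and let $z_j=\hat x_j/x_j$ coordinatewise. Since $v_j+H(Kv)_j=Hv_j$, induction on (4) gives $|\ln\hat x_j|\le\lambda Hv_j$ at all times. By Proposition 1,

$$
|\ln z_j|\le2\lambda Hv_j\quad\text{at all times.} \tag{16}
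$$

For each coordinate $(j,s,a)$ with $j\ge1$, define

$$
w(s')=\frac{e^{-\lambda v_jr(s,a)}\,y_j(s')^{1-p_j}y_{j-1}(s')^{p_j}}{x_j(s,a)}.
$$

By (3), $w$ has mean one under $\mathcal P(\cdot|s,a)$. This gives $w\le1/P_{\min}$ on the support, and Proposition 1 gives $w\le e^{2\lambda H}$. Thus $0<w\le\kappa$.

Introduce an auxiliary variable $\omega$ for each coordinate. It starts at $1$, and is updated by $\omega\leftarrow(1-\alpha_i)\omega+\alpha_iw(s')$ whenever (4) is applied to that coordinate.

Fix $\xi\in(0,1/6]$. Call a block of iterations *complete* if, for every pair, the product of the factors $1-\alpha_i$ over its visits in the block is at most $\xi e^{-2\lambda H}$.

**Lemma 10.** *Suppose $|\omega-1|\le\xi$ for all coordinates throughout an interval of iterations that begins with $k$ consecutive complete blocks. Then, from the end of these blocks to the end of the interval,*

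$$
\max_j\|\hat Q_j-Q_j\|_\infty\le2H\gamma^k+6\xi H\ell/\lambda.
$$

*Proof.* Let $h_j=\sum_{i=1}^j1/i\le\ell$, with $h_0=0$. For $j\ge1$, we have $(Kh)_j=h_j-(1-\gamma)$. Define

$$
b^{(i)}_j=2\lambda Hv_j\gamma^i+6\xi Hh_j.
$$

Then $b^{(i)}_0=0$, and $(Kb^{(i)})_j+6\xi=b^{(i+1)}_j$ for $j\ge1$.

We show by induction that $|\ln z_j|\le b^{(i)}_j$ from the end of block $i$ to the end of the interval. The case $i=0$ follows from (16).

Assume the claim for $i$, and let $n_0$ be the end of block $i$. Fix a coordinate $(j,s,a)$ and a time $n$ in the interval, at or after the end of block $i+1$. Let $\beta\le\xi e^{-2\lambda H}$ be the product of the factors $1-\alpha$ for this coordinate between $n_0$ and $n$. Write $B=(Kb^{(i)})_j$.

By the induction hypothesis, every target in (4) used during this period, divided by $x_j(s,a)$, lies between $e^{-B}w(s')$ and $e^Bw(s')$. Now $z(n)-\beta z(n_0)$ is a nonnegative combination of these normalized targets, and $\omega(n)-\beta\omega(n_0)$ is the same combination of the values $w(s')$. Therefore

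$$
e^{-B}\big(\omega(n)-\beta\omega(n_0)\big)\le z(n)\le\beta e^{2\lambda H}+e^B\omega(n).
$$

It follows that $e^{-B}(1-3\xi)\le z(n)\le e^B(1+2\xi)$. Since $\xi\le1/6$, we get $|\ln z(n)|\le B+6\xi=b_j^{(i+1)}$.

This closes the induction. The lemma follows from $|\hat Q_j-Q_j|=|\ln z_j|/\lambda$. ∎

### C.2 Proof of Theorem 7

We may realize the successive next states observed at each pair as an i.i.d. sequence drawn in advance. Each $\omega$, indexed by its number of updates, is then a running average of bounded i.i.d. mean-one variables.

**Part 1.** Under the stated step sizes, every such average converges to one almost surely, by the Robbins–Monro theorem. Thus, for each $\xi$, the hypothesis $|\omega-1|\le\xi$ holds from some iteration onward. Every pair is visited infinitely often and $\sum_i\alpha_i=\infty$, so infinitely many complete blocks follow. Lemma 10 gives

$$
\limsup\ \max_j\|\hat Q_j-Q_j\|_\infty\le6\xi H\ell/\lambda.
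$$

Let $\xi\downarrow0$.

**Part 2.** After $i$ updates with constant step size $\alpha$,

$$
\omega-1=\sum_{l=1}^i\alpha(1-\alpha)^{i-l}(w_l-1).
$$

The summands are independent, centered, and bounded in absolute value by $\alpha\kappa$. Since $\mathbb Ew^2\le\kappa$, their variances sum to at most $\alpha\kappa/(2-\alpha)\le\alpha\kappa$. Bernstein's inequality gives

$$
\mathbb P(|\omega-1|>\xi)\le2\exp\Big(-\frac{\xi^2}{3\alpha\kappa}\Big)=\frac\delta{mSAn}.
$$

Take a union bound over the $mSA$ coordinates and over $i\le n$. With probability at least $1-\delta$, we have $|\omega-1|\le\xi$ throughout the run.

Each block in the statement is complete, because $1-\alpha\le e^{-\alpha}$. With $k=\lceil H\ln(4H/\eta)\rceil$, both terms in Lemma 10 are at most $\eta/2$. ∎
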